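# Optimal potentials for the symmetric binary perceptron: small-margin thresholds and sampling beyond diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straziota, Demyanenko, Baldassi and Lucibello predicted that a logarithmic potential lets diffusion sample solutions of the binary perceptron. We ask which potential is best. For the symmetric perceptron with Gaussian patterns and margin $\kappa\to0$, the dynamical threshold among centered weights is maximized by $U(s)=-\log\cos(\pi s/2\kappa)$ at temperature $T=1/2$. Its value is $(4/\pi^2+o(1))\kappa^2\log(1/\kappa)$, whereas the replica criterion for diffusion fails above $10\kappa^2$ for every centered weight. We prove that the larger threshold is attainable. For every sufficiently regular centered weight, an algorithm that inserts the patterns one at a time samples in total variation up to the dynamical threshold. It takes time $N^{O(\log N)}$ with hard constraints, and polynomial time for smooth bounded potentials. Beyond the constant $4/\pi^2$, stable samplers fail for every weight whose free entropy equals its annealed value.

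## 1 Introduction

The solutions of a random constraint satisfaction problem can be easy to find and hard to sample uniformly. One remedy is to weight each solution by how comfortably it satisfies the constraints. Straziota et al. [1] do this for the binary perceptron with $N$ variables and $\alpha N$ patterns. Their replica analysis indicates that the potential must diverge at the margin, and that $U(s)=-\log s$ works at temperatures $T<1$. They choose this shape for its simplicity and experiment at $T=1/2$.

This leaves a design question: *which potential allows sampling at the highest load $\alpha$, and can diffusion reach that load?* We answer it for the symmetric perceptron [2] at small margin.

**Diffusion and its limits.** Algorithmic Stochastic Localization (ASL) runs a diffusion whose drift is computed by message passing [3]. It is predicted to stop before the dynamical transition when that transition is discontinuous [1, 4]. The analysis of annealing in [5] also stops at a localization threshold. The Sherrington–Kirkpatrick model, whose transition is continuous, can now be sampled in total variation in its replica symmetric phase [6, 7]. For the sparse random $k$-SAT model, clause insertion reaches the reconstruction threshold [8]. We know of no earlier sampler for a perceptron measure that provably passes the diffusion threshold.

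**Perceptron problems.** Uniformly chosen solutions are isolated [9, 10], and stable algorithms cannot sample them in the symmetric model [11]. Malatesta et al. [12] relate this freezing to the behavior of the weight at the margin. For the search problem, online algorithms reach loads of order $\kappa^2$ [13], and an overlap gap appears at order $\kappa^2\log(1/\kappa)$ [14]. The search threshold of Lipschitz algorithms has since been characterized by Huang, Sellke and Sun (see [15]). Biases that delay the dynamical transition have been optimized heuristically in other models [16].

The **main contributions** are as follows. Patterns are Gaussian throughout.

- For centered weights satisfying the regularity conditions of Definition 1, we sample in total variation up to the exact dynamical threshold (Theorem 2). The time is quasi-polynomial with hard constraints and polynomial for smooth bounded potentials.
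- At small margin, the log-cosine potential has dynamical threshold asymptotic to $\frac{16}{\pi^2}T(1-T)\kappa^2\log(1/\kappa)$. At $T=1/2$ it is optimal among all centered weights. The ASL threshold is smaller by an unbounded factor, whichever centered weight is used (Theorem 4).
- At small margin and beyond the optimal constant, single-flip chains are trapped and stable samplers fail, provided the free entropy has its annealed value (Theorem 5).

Section 2 defines the thresholds. Section 3 presents the sampler, and Section 4 applies it to the symmetric perceptron. Proofs are in the appendices.

## 2 Preliminaries on the Free Entropy

Let $X$ have $M=\lfloor\alpha N\rfloor$ independent rows $x^\mu\sim\mathcal N(0,I_N)$. The stabilities of $w\in\{\pm1\}^N$ are $s^\mu=\langle x^\mu,w\rangle/\sqrt N$, and the target distribution is
$$p(w)=\frac{\psi(w)}Z,\qquad \psi(w)=2^{-N}\prod_{\mu=1}^M f(s^\mu).\tag{1}$$
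The *weight* $f$ is proportional to $e^{-U/T}$ on the allowed stabilities and vanishes elsewhere. We write $\zeta$ for a standard Gaussian and normalize $\mathbb Ef(\zeta)=1$, so that $\mathbb EZ=1$. The weight is *centered* if $\mathbb E\zeta f(\zeta)=0$, which holds whenever $f$ is even.

**Definition 1.** A centered weight is *admissible* if $f$ is bounded, $f'$ is Lipschitz, and for some finite set $B$,
$$|f^{(j)}(s)|\le Cf(s)\big(1+\operatorname{dist}(s,B)^{-j}\big)\quad\text{a.e.},\qquad j=1,2.$$
It is *soft* if, in addition, $\inf f>0$ and $f''$ is Lipschitz.

Our main example is
$$f_{\kappa,T}(s)\propto\cos^{1/T}(\pi s/2\kappa)\,\mathbf 1\{|s|<\kappa\},$$
which is admissible for $T\le1/2$. For such $T$ and $\kappa<0$, the one-sided weight $(s-\kappa)_+^{1/T}e^{-as}$ is also admissible, with $a>0$ chosen to center it.

Set $f_q(x)=\mathbb Ef(x+\sqrt{1-q}\,\zeta)$ and
$$\mathsf F(q)=\mathbb E\frac{f_q'(\sqrt q\,\zeta)^2}{f_q(\sqrt q\,\zeta)},\qquad \mathsf M(x)=\mathbb E\tanh^2(x+\sqrt x\,\zeta)=1-e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,\zeta).\tag{2}$$
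Tilt a Brownian motion $(\omega_q)_{q\le1}$ by $f(\omega_1)$. For admissible $f$, $\mathsf F(q)$ is the second moment of the martingale $\mathbb E[(f'/f)(\omega_1)\mid\omega_q]$. It is therefore continuous and nondecreasing on $[0,1]$, with $\mathsf F(0)=0$.

Let $\hat q=\mathsf M^{-1}$. From (2) and $\operatorname{sech}y\ge e^{-y^2/2}$ we get $\hat q(q)\ge q$. Moreover $\hat q(q)\sim q$ as $q\to0$, and $\hat q(q)\sim2\log\frac1{1-q}$ as $q\to1$.

For centered weights, the time-dependent free entropy of [1], taken at zero reference overlap, satisfies
$$2\phi_t'(q)=t+\alpha\mathsf F(q)-\hat q(q).$$
The *dynamical threshold* is the load at which $\phi_0$ stops being decreasing. The *ASL threshold* is the load at which some $\phi_t$ stops being unimodal, which is the success criterion of [1, 4]. Formally,
$$\alpha_d(f)=\inf_{0<q<1}\frac{\hat q(q)}{\mathsf F(q)},\qquad \alpha_{\rm ASL}(f)=\sup\{\alpha:\ \hat q-\alpha\mathsf F\text{ is nondecreasing}\}.\tag{3}$$
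We take (3) as a definition. No proof below uses the replica method.

## 3 Sampling up to the Dynamical Threshold

If $f$ is soft, set $\tilde f=f$, $c_N=1$ and $\Delta=2$. Otherwise set $\Delta=N$, enlarge $B$ so that $B=-B$, and define
$$\tilde f(s)=c_N\Big[f(s)+N^{-1}+N^{-2/3}\sum_{y\in B}\operatorname{sech}\big(N^{1/3}(s-y)\big)\Big].$$
The normalizing constant is $c_N=1-O(1/N)$, and $\tilde f$ is centered.

Let $P_S$ be the kernel of single-flip Metropolis dynamics, with rate one per spin, run for an exponential time of mean $S$.

**Algorithm 1.** Return the first accepted output among $N^2$ independent trials, or an arbitrary point if there is none. Each trial proceeds as follows.

1. Draw $w$ uniformly and set $W=1$.
2. For $m=0,\dots,M-1$:
   - Starting from $w^1=w$, generate $w^2,\dots,w^N$ by successive applications of $P_S$, using the weight $\tilde f$ and the first $m$ patterns.
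   - Put $a_j=\tilde f(s^{m+1}(w^j))$ and multiply $W$ by $N^{-1}\sum_ja_j$.
   - Replace $w$ by $w^j$ with probability proportional to $a_j$.
3. Accept $w$ with probability $\min(1,W/N)\prod_\mu\big(c_Nf(s^\mu)/\tilde f(s^\mu)\big)$.

An accepted output satisfies every hard constraint. Step 2 is a form of Neal's linked importance sampling [17]. Constraint insertion was used for sparse models in [8, 18].

**Theorem 2.** *Let $f$ be admissible and $\alpha<\alpha_d(f)$. There is $C=C(f,\alpha)$ such that, for $S=\Delta^{C\log N}$, the output law $\hat p$ of Algorithm 1 satisfies*
$$\mathbb E_X\|\hat p-p\|_{\rm TV}\to0 .$$
*The expected number of arithmetic operations and function evaluations is $N^{O(\log N)}$. It is $N^{O(1)}$ if $f$ is soft.*

The proof needs no mixing bound. The next pattern is independent of the trajectory, so the average of the $a_j$ concentrates once the $w^j$ are nearly orthogonal. The following estimate provides this.

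**Proposition 3.** *Under the assumptions of Theorem 2, fix $\varepsilon>0$ and let $m\le M$. Draw $(X,w^1)$ with density $\prod_{\mu\le m}\tilde f(s^\mu)$ relative to Gaussian $X$ and uniform $w^1$. Then draw $w^2\sim P_S(w^1,\cdot)$. For a constant $C$ independent of $m$, all $S\ge\Delta^{C\log N}$ and large $N$, the overlap $R=\langle w^1,w^2\rangle/N$ satisfies*
$$\mathbb ER^2\le C/N,\qquad \mathbb P(|R|>\varepsilon)\le N^{-10}.$$

We prove it by the cavity method [19]. A function that varies slowly under the dynamics still varies slowly after a few rows or columns are removed. The smaller dynamics is independent of the removed entries, so Gaussian computations apply to the distributions it explores. At the cost of a longer time, an overlap bound $q$ improves to $\mathsf M(\alpha\mathsf F(q))$. Below $\alpha_d$ this iteration tends to zero. Extracting information from a chain that may not have mixed is in the spirit of [20].

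## 4 Applications to the Symmetric Perceptron

### 4.1 Selecting the best potential

Let $\mathcal W_\kappa$ be the set of all centered weights supported in $[-\kappa,\kappa]$, with no regularity assumed.

**Theorem 4.**

1. *For fixed $T\in(0,1)$, as $\kappa\to0$,*
$$\alpha_d(f_{\kappa,T})=\Big(\frac{16}{\pi^2}T(1-T)+o(1)\Big)\kappa^2\log(1/\kappa).$$
2. *As $\kappa\to0$,*
$$\sup_{f\in\mathcal W_\kappa}\alpha_d(f)=\Big(\frac4{\pi^2}+o(1)\Big)\kappa^2\log(1/\kappa).$$
*For any family attaining this constant, let $s$ have density proportional to $f(s)e^{-s^2/2}$. Then $s/\kappa$ converges in law to the density $\cos^2(\pi y/2)$ on $[-1,1]$.*
3. *If $\kappa\le1/25$, then $\alpha_{\rm ASL}(f)\le10\kappa^2$ for every $f\in\mathcal W_\kappa$.*

The threshold is governed by the Fisher information of the stability distribution. The cosine-squared density is its classical minimizer on an interval [21]. The optimal potential thus has the logarithmic singularity proposed in [1], at the temperature used there for the one-sided model.

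Since $f_{\kappa,1/2}$ is admissible, Theorem 2 applies. For every $\varepsilon>0$ and sufficiently small fixed $\kappa$, the corresponding measure on exact solutions can be sampled in time $N^{O(\log N)}$ whenever
$$\alpha\le(4/\pi^2-\varepsilon)\,\kappa^2\log(1/\kappa).$$

The separation from ASL also occurs in polynomial time, for the soft weight $(1-\eta)f_{\kappa,1/3}+\eta$ with small $\eta$. By convexity of $(x,y)\mapsto x^2/y$, this modification can only decrease $\mathsf F$, and hence only increase $\alpha_d$. As $\eta\to0$, $\mathsf F$ converges pointwise, so the strict inequality that proves part 3 persists.

### 4.2 Beyond the optimal threshold

Call an algorithm *stable* if for every $\varepsilon>0$ there is $t\in(0,1)$ with the following property. On Gaussian inputs with entrywise correlation $t$, and with a common random seed, its outputs differ in at most $\varepsilon N$ places with probability $1-o(1)$.

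**Theorem 5.** *For every $\varepsilon>0$ there is $\kappa_0>0$ such that the following holds. Let $\kappa<\kappa_0$, $f\in\mathcal W_\kappa$ and $\alpha\ge(4/\pi^2+\varepsilon)\kappa^2\log(1/\kappa)$. Suppose that $N^{-1}\log Z\to0$ in probability. Then:*

1. *With high probability, a stationary single-flip chain for $p$ stays within Hamming distance $\kappa^2N$ of its starting point for $e^{cN}$ steps, for some $c>0$.*
2. *No stable algorithm samples $p$ with vanishing expected total variation error.*

*The hypothesis on $Z$ holds whenever $f$ is admissible and $\alpha\log(e\|f\|_\infty)\le1/10$.*

For $f_{\kappa,1/2}$ the last condition covers loads up to order $1/\log(1/\kappa)$, far above the threshold.

## 5 Conclusion

At small margin the best centered potential is the log-cosine barrier at $T=1/2$. It can be sampled a factor of order $\log(1/\kappa)$ beyond the ASL threshold of any centered weight.

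Two limitations remain. Our running time for hard constraints is quasi-polynomial, because removing one such constraint costs a factor polynomial in $N$ in Lemma 7. Also, centering excludes the one-sided perceptron at $\kappa=0$, where the reference overlap is nonzero.

# Appendix

## A Cavity Systems

In Appendices A–C, $f$ is admissible, $\alpha<\alpha_d(f)$ and $N$ is large. A quantity is *negligible* if it is $O(e^{-N^c})$ for some $c>0$. Multiplying by a quasi-polynomial factor keeps it negligible. We write $\gamma$ for standard Gaussian measure.

### A.1 Definitions

For $N-\log^2N\le n\le N$, let $h_n=\tilde f_{n/N}$ be the Gaussian smoothing of $\tilde f$ with variance $1-n/N$. Each $h=h_n$ satisfies
$$\tfrac1{2N}\le h\le C,\qquad |h''|\le C,\qquad h'^2\le Ch,\qquad |h^{(j)}|\le CN^{j/3}h\quad(j=1,2).$$
The third bound follows from the second and positivity. For $\tilde f$, the fourth follows from Definition 1 at distance at least $N^{-1/3}$ from $B$, and from $\tilde f\ge cN^{-2/3}$ elsewhere. Smoothing preserves these bounds. Also $h\to f$ and $h'\to f'$ uniformly.

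Put $u=h'/h$ and $b=\min(1/h,N^{2/3})$. Then
$$u^2+|u'|\le Cb,\qquad bh\le1.\tag{4}$$

*System $(n,m)$*, for $m\le M$, has $n$ spins and $m$ patterns. Its density is $\psi=2^{-n}\prod_\mu h_n(s^\mu)$, with stabilities still normalized by $\sqrt N$. Its planted law is the probability measure $\pi=\psi(w)\gamma(dX)$, and $\|\cdot\|$ denotes the $L^2(\pi)$ norm. Given $w$, the rows are i.i.d., each with bounded density relative to $\gamma$.

Write $P_S=(1+S\mathcal L)^{-1}$, where $\mathcal L\succeq0$ has Dirichlet form
$$\mathcal E(g)=\int\gamma(dX)\sum_{\text{edges }\{w,w'\}}\min(\psi(w),\psi(w'))\,|g(w)-g(w')|^2.$$
For a vector-valued function $\Phi(X,w)$ and $g=P_S\Phi$, define
$$Q_S(\Phi)=\mathbb E\langle\Phi,g\rangle=\|g\|^2+S\,\mathcal E(g).\tag{5}$$

A *dynamic pair* consists of $(X,w^1)\sim\pi$ and $w^2\sim P_S(w^1,\cdot)$. Writing $s^\mu_i=s^\mu(w^i)$, we consider
$$R=\frac{\langle w^1,w^2\rangle}N,\qquad \hat R=\frac1N\sum_\mu u(s_1^\mu)u(s_2^\mu),\qquad D=\frac1{N^2}\sum_\mu b(s_1^\mu)b(s_2^\mu).$$
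Every integer moment of these has the form $Q_S(\Phi)$. By the spectral theorem, it does not increase if we increase $S$, replace $P_S$ by a power of itself, or draw $w^2$ independently from the Gibbs measure.

### A.2 Removing rows or columns

Remove $k=O(\log N)$ rows or columns, called $\xi_1,\dots,\xi_k$. A subscript $\circ$ refers to the remaining system. We write $w$ for its spins and $\sigma$ for the removed spins, if there are any. Let $\mathbb P_\circ$ be the product of $\pi_\circ$, Gaussian $\xi$ and uniform $\sigma$. Set $\Lambda=d\pi/d\mathbb P_\circ$ and $z_j=\langle\xi_j,v\rangle$, where:

- **Rows.** $v=w/\sqrt N$, $\rho=1$ and $\Lambda=\prod_jh_n(z_j)$.
- **Columns.** $v=(u(s^\mu))_\mu/\sqrt N$, computed in the remaining system, and $\rho=\mathbb E_\circ|v|^2\le C$. With $d=\sum_j\sigma_j\xi_j/\sqrt N$,
$$\Lambda=\prod_\mu L_\mu,\qquad L_\mu=h_n(s^\mu+d_\mu)/h_{n-k}(s^\mu).$$

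In both cases $\mathbb E_\xi\Lambda=1$. For columns, call $(X_\circ,w)$ *regular* if $\sum_\mu b(s^\mu)\le(\alpha+1)N$ and $\big||v|^2-\rho\big|\le N^{-0.1}$.

**Lemma 6.** *For columns, irregular configurations have negligible probability. We have $\mathbb E_\circ\Lambda^4\le e^{Ck}$, also conditionally on any regular configuration. Outside an event negligible under both $\mathbb P_\circ$ and $\pi$,*
$$\log\Lambda=\sum_j(\sigma_jz_j-\rho/2)+o(1)\quad\text{for all }\sigma,\tag{6}$$
$$\max_{w'\sim w}|z(w)-z(w')|\le1,\qquad\sum_{w'\sim w}|z(w)-z(w')|^2\le\Delta^{Ck}.\tag{7}$$

*Proof.* By (4), the summands in the definition of regularity have bounded mean and size $O(N^{2/3})$. Bernstein's inequality gives the first claim.

Put $\tau=k/N$ and write $L_\mu=1+d_\mu u(s^\mu)+e_\mu$. As functions of $d_\mu\sim\mathcal N(0,\tau)$, both $e_\mu$ and $e_\mu'$ have mean zero. Since $\log h_n$ is $CN^{1/3}$-Lipschitz, $|e_\mu''|\le Cb(s^\mu)\exp(CN^{1/3}|d_\mu|)$. Hence
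$$|e_\mu|\le Cb(s^\mu)(d_\mu^2+\tau)\exp(CN^{1/3}|d_\mu|).\tag{8}$$
It follows that $\mathbb E_\xi L_\mu^4\le1+C\tau b(s^\mu)$, which proves the moment bounds. By Cauchy–Schwarz, events negligible for $\mathbb P_\circ$ are then negligible for $\pi$.

Fix a regular configuration, so that $\tau^2\sum b(s^\mu)^2\le N^{-0.3}$. Outside a negligible event all $|d_\mu|\le N^{-0.49}$. In that case $|e_\mu|\le N^{-0.3}$ and $|L_\mu-1|\le N^{-0.15}$. Bernstein's inequality gives, outside another negligible event,
$$\Big|\sum e_\mu\Big|+\sum e_\mu^2+\Big|\sum d_\mu^2u(s^\mu)^2-k|v|^2\Big|\le N^{-0.1}.$$
Expanding $\log L_\mu$ to second order and taking a union bound over $\sigma$ proves (6).

Outside a negligible event, all entries of $X_\circ$ are at most $N^{0.01}$ in absolute value. A flip then changes each $b(s^\mu)$ by a bounded factor, and (4) gives
$$|v(w)-v(w')|^2\le CN^{-1.98}\sum b(s^\mu)^2\le N^{-0.3}.$$
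Gaussian tails give the first bound in (7). This implies the second when $\Delta=N$.

For soft $f$, the function $u'$ is bounded and Lipschitz. Flipping $w_i$ therefore changes $z_j$ by
$$-\frac{2w_i}N\sum_\mu x_i^\mu u'(s^\mu)\xi_{j\mu}+O\Big(N^{-3/2}|\xi_j|\Big(\sum_\mu(x_i^\mu)^4\Big)^{1/2}\Big).$$
Outside a negligible event, $\|X_\circ\|_{\rm op}^2$, $|\xi_j|^2$ and all the sums $\sum_\mu(x_i^\mu)^4$ are $O(N)$. The squares of these changes then sum to $O(1)$ over $i$. ∎

### A.3 Comparing the dynamics

**Lemma 7.** *If $\|g\|_\infty$ is at most quasi-polynomial, there is a function $\bar g(X,w)$, not depending on $\sigma$, with $\|\bar g\|_\infty\le\|g\|_\infty$ and*
$$\|g-\bar g\|^2+\mathcal E_\circ(\bar g)\le\Delta^{Ck}\mathcal E(g)+\text{negligible}.$$
*Here $\mathcal E_\circ$ includes the Gaussian average over $\xi$.*

*Proof.* For rows take $\bar g=g$ and use $\Lambda\ge\Delta^{-Ck}$.

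For columns let $\chi_w(\sigma)=\prod_je^{\sigma_jz_j}/(2\cosh z_j)$. Let $\bar g(w)$ and $V(w)$ be the mean and variance of $g(w,\cdot)$ under $\chi_w$. Call $w$ good if (6) and (7) hold. The other configurations, and the edges touching them, contribute negligibly. For good $w$,
$$\psi(w,\sigma)=(1+o(1))\,\psi_\circ(w)A(w)\chi_w(\sigma),\qquad A=\prod_je^{-\rho/2}\cosh z_j\ge e^{-Ck}.$$
The Efron–Stein inequality for the product measure $\chi_w$ gives
$$\int\gamma(dX)\sum_{w\text{ good}}\psi_\circ(w)A(w)V(w)\le2\mathcal E(g).\tag{9}$$
This bounds $\|g-\bar g\|^2$.

For good neighbors $w,w'$, the first bound in (7) gives $|\chi_w/\chi_{w'}-1|\le e^{Ck}|z(w)-z(w')|$. Therefore
$$|\bar g(w)-\bar g(w')|^2\le2\sum_\sigma\chi_w(\sigma)|g(w,\sigma)-g(w',\sigma)|^2+e^{Ck}|z(w)-z(w')|^2V(w').$$
Multiply by $\min(\psi_\circ(w),\psi_\circ(w'))$, sum over edges and integrate. The first term contributes at most $e^{Ck}\mathcal E(g)$. The second is controlled by (7) and (9). ∎

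Let $P_\circ$ be the kernel of the remaining system at time $S_\circ$, and draw $Y\sim P_\circ(w,\cdot)$. Since $1-P_\circ\preceq S_\circ\mathcal L_\circ$,
$$\mathbb E_\circ|\bar g(w)-\bar g(Y)|^2\le2S_\circ\,\mathcal E_\circ(\bar g).\tag{10}$$
Put $\nu=P_\circ(Y,\cdot)$. By reversibility, under $\pi$ the pair $(X_\circ,Y)$ has law $\pi_\circ$. Given this pair, $(w,\sigma,\xi)$ has density $\Lambda$ relative to $\nu\otimes\text{uniform}\otimes\gamma$.

## B Decay of Macroscopic Overlaps

We first split $\nu$ into pieces with concentrated overlaps. The argument is an energy increment, as in regularity lemmas for Gibbs measures [22].

**Lemma 8.** *Let $\nu$ be a probability measure on a finite set, and let $v$ be a vector-valued map with $|v|\le C_0$. For $\varepsilon>0$ and $0<\varsigma<1/12$, there is a finite mixture $\nu=\sum_{i\ge0}c_i\nu_i$ with $c_0\le\varsigma$ such that, for $i\ge1$,*
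$$c_i\ge\varsigma^{C(C_0,\varepsilon)},\qquad \nu_i\big(|\langle v-\bar v_i,e\rangle|>\varepsilon\big)\le2\varsigma\quad\text{for all }|e|\le C_0.$$
*Here $\bar v_i$ is the mean of $v$ under $\nu_i$.*

*Proof.* Put $\varepsilon_0=\varepsilon^2/(2C_0^2)$ and $\beta=\varepsilon_0/\log(1/\varsigma)\le\varepsilon_0$. While the remaining measure has mass above $\varsigma$, remove a nonzero submeasure $\chi$ that maximizes $|\bar v(\chi)|^2+\beta\log|\chi|$. Here $|\chi|$ is its mass and $\bar v(\chi)$ its barycenter. Comparison with the whole remainder gives $|\chi|\ge\varsigma^{1+C_0^2/\varepsilon_0}$.

Let $\chi'\le\chi$ have mass at least $\varsigma|\chi|$, and denote the two barycenters by $\bar v'$ and $\bar v$. Maximality gives $|\bar v'|^2\le|\bar v|^2+\varepsilon_0$. Differentiating along $\chi-t\chi'$ at $t=0$ gives $2\langle\bar v,\bar v'-\bar v\rangle\ge-\beta$. Together these imply $|\bar v'-\bar v|\le\varepsilon/C_0$. Hence neither of the sets $\{\pm\langle v-\bar v,e\rangle>\varepsilon\}$ has relative mass $\varsigma$ or more. ∎

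Say that *$R$ is asymptotically at most $q$* if for all $\varepsilon,K>0$ there is $C$ such that, for large $N$,
$$(\mathbb ER^\ell)^{1/\ell}\le q+\varepsilon,\qquad\ell=2\lceil K\log N\rceil,$$
whenever $n\ge N-K\log N$, $m\le M$ and $S\ge\Delta^{C\log N}$. By Markov's inequality this implies $\mathbb P(|R|>q+\varepsilon)\le N^{-K}$, with the same quantifiers. We use the same terminology for $\hat R$.

**Lemma 9.** *If $R$ is asymptotically at most $q\le1$, then $\hat R$ is asymptotically at most $\alpha\mathsf F(q)$. If $\hat R$ is asymptotically at most $q$, then $R$ is asymptotically at most $\mathsf M(q)$.*

*Proof.* Fix $\varepsilon$ and $K$. Remove $k=\lceil K_1\log N\rceil$ rows for the first claim, or that many columns for the second. The constant $K_1$ is chosen below. Define a one-site weight $a(z,\sigma)$ and a bounded continuous observable $\theta(z,\sigma)$ by
$$a=f(z),\quad\theta=\frac{f'(z)}{f(z)+\eta}\quad\text{(rows)};\qquad a=e^{\sigma z-\rho/2},\quad\theta=\sigma\quad\text{(columns)}.$$
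Here $\eta>0$ is fixed. For columns, rescale $v$ to have norm exactly $\sqrt\rho$, choosing any direction if $v=0$. This moves a regular $v$ by at most $N^{-0.05}$, so (6) and the overlap hypothesis persist. For any fixed $\varepsilon_1>0$, outside a negligible event,
$$\Lambda\le\prod_ja^+(z_j,\sigma_j),\qquad a^+=(1+\varepsilon_1)a+\varepsilon_1.\tag{11}$$

*Step 1: one site.* For $0\le r\le\rho$, let $(\omega,z^1,z^2)$ be centered Gaussian, with $\operatorname{Var}z^i=\rho$ and every other covariance entry equal to $r$. Take independent uniform signs $\sigma^i$. Write $a^i,\theta^i$ for the values at $(z^i,\sigma^i)$, and put $a_r(\omega)=\mathbb E[a^1\mid\omega]$.

Then $a^1a^2/a_r(\omega)$ is a probability density. Let $\Psi(r)\ge0$ be the mean of $\theta^1\theta^2$ under it. For columns, $\Psi=\mathsf M$ by (2). For rows, the martingale representation in Section 2 shows that $\Psi$ is continuous and nondecreasing, and that $\Psi\to\mathsf F$ uniformly as $\eta\to0$.

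Hoeffding's lemma gives $t,\delta>0$, independent of $r$, $\rho$ and $K_1$, such that
$$\mathbb E\Big[\frac{a^1a^2}{a_r(\omega)+\delta}\,e^{\pm t(\theta^1\theta^2-\Psi(r))-t\varepsilon}\Big]\le e^{-4\delta}.\tag{12}$$
The integrand is continuous with at most exponential growth, and $(r,\rho)$ ranges over a compact set. So for small $\varepsilon_1$ the bound $e^{-3\delta}$ still holds if $a^1a^2$ is formed from $a^+$ and the covariance entries move by at most $2\varepsilon_1$. We also choose $\varepsilon_1$ so that $\Psi(r)\le\Psi(q)+\varepsilon$ for $r\le q+3\varepsilon_1$.

*Step 2: conditioning on a piece.* Apply Lemma 8 to $\nu$, with a measurable choice of pieces, accuracy $\varepsilon_1$ and $\varsigma=e^{-K_2k}$. The constant $K_2$ is chosen in Step 3. Draw a label $I=i$ with probability $c_i\nu_i(w)/\nu(w)$. Then $\mathbb P(I=0)\le\varsigma$.

For $I\ge1$ put $r=|\bar v_I|^2$. Outside a set of pairs of $\nu_I^{\otimes2}$-measure at most $6\varsigma$, the Gram matrix of $(\bar v_I,v^1,v^2)$ is entrywise within $2\varepsilon_1$ of the covariance in Step 1. In particular, $r>q+3\varepsilon_1$ implies
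$$\nu^{\otimes2}\big(\langle v^1,v^2\rangle>q+\varepsilon_1\big)\ge c_I^2/2\ge N^{-O(1)}.$$
Two independent draws from $\nu$ form a stationary pair for $P_\circ^2$. By the hypothesis and Markov's inequality, a suitable $S_\circ=\Delta^{O(\log N)}$ makes the probability of $r>q+3\varepsilon_1$ at most $\varsigma$.

*Step 3: the removed sites.* Let $\mathcal G$ be generated by $(X,Y,I)$. Take two copies of $(w,\sigma)$ that are independent given $\mathcal G$, and put $\bar R=k^{-1}\sum_j\theta_j^1\theta_j^2$.

Given $(X_\circ,Y,I)$, the vector $\xi$ has density $\bar\Lambda=\int\mathbb E_\sigma\Lambda\,d\nu_I$ relative to $\gamma$. Together with the two copies it has density $\Lambda^1\Lambda^2/\bar\Lambda$, relative to the product of $\nu_I^{\otimes2}$, uniform signs and $\gamma$. The function
$$G=\prod_j\big(a_r(\langle\xi_j,\bar v_I\rangle)+\delta\big)$$
has Gaussian mean $(1+\delta)^k$. Therefore $\mathbb P(\bar\Lambda<e^{-2\delta k}G)\le e^{-\delta k}$.

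Outside this event and the exceptions to (11), the joint density is at most $e^{2\delta k}G^{-1}\prod_j(a^+)_j^1(a^+)_j^2$. This bound factorizes over $j$. The exceptional pairs of Step 2 contribute at most $e^{Ck}\varsigma$, with $C$ independent of $K_2$. Choose $K_2\ge C+\delta$. For the other pairs, use Chernoff's bound and the perturbed form of (12). We obtain
$$\mathbb P\big(|\bar R|>\Psi(q)+2\varepsilon\big)\le Ce^{-\delta k}.$$
Let $\Phi=\big(k^{-1/2}(\theta_j)_{j\le k}\big)^{\otimes\ell}$, so that $|\Phi|\le C^\ell$. For large $K_1$,
$$\|\mathbb E[\Phi\mid\mathcal G]\|^2=\mathbb E\bar R^\ell\le(\Psi(q)+2\varepsilon)^\ell+\varepsilon^\ell.$$

*Step 4: the full dynamics.* Put $g=P_S\Phi$. Since $\bar g(Y)$ is $\mathcal G$-measurable, (5) gives
$$Q_S(\Phi)\le\|\mathbb E[\Phi\mid\mathcal G]\|\,Q_S(\Phi)^{1/2}+\|\Phi\|\,\|g-\bar g(Y)\|.\tag{13}$$
We have $\mathcal E(g)\le C^{2\ell}/S$. By Cauchy–Schwarz and (10),
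$$\|\bar g(w)-\bar g(Y)\|^2\le2C^\ell e^{Ck}\big(2S_\circ\mathcal E_\circ(\bar g)\big)^{1/2}.$$
By Lemma 7, a suitable $S=\Delta^{O(\log N)}$ makes the last term of (13) at most $\varepsilon^\ell$. The dynamic pair then satisfies $(\mathbb E\bar R^\ell)^{1/\ell}\le\Psi(q)+4\varepsilon$. By exchangeability and Minkowski's inequality, the same bound holds for the average over all columns or all rows. This proves the second claim.

For the first claim we have bounded $N^{-1}\sum_\mu\theta(s_1^\mu)\theta(s_2^\mu)$ by $\alpha(\Psi(q)+4\varepsilon)$ in $L^\ell$. This bound is trivial when $m<k$. It remains to replace $\theta$ by $u$.

The functional $h\mapsto\mathbb E[h'^2/h]$ is subadditive and does not increase under our smoothing. The terms added to $f$ in $\tilde f$ contribute $o(1)$ to it. Expanding the square therefore gives
$$\limsup_N\mathbb E_\pi(u-\theta)^2\le\mathbb E\big[f\,(f'/f-\theta)^2\big],$$
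and the right side tends to zero with $\eta$. By Bernstein's inequality, $N^{-1}\sum(u-\theta)^2$ and $N^{-1}\sum u^2$ are within $o(1)$ of their means outside a negligible event. Since $|\hat R|\le CN^{2/3}$, that event does not affect the $\ell$-th moment. Cauchy–Schwarz and a small choice of $\eta$ finish the proof. ∎

Start from $q=1$ and iterate $q\mapsto\mathsf M(\alpha\mathsf F(q))$. The iterates decrease to zero because $\alpha<\alpha_d$. Thus both $R$ and $\hat R$ are asymptotically at most $0$. This proves the tail bound in Proposition 3. It also gives, for any $\varepsilon',K>0$ and with the quantifiers above,
$$\mathbb ER^4\le\varepsilon'\,\mathbb ER^2+1/N,\qquad\mathbb E\hat R^4\le\varepsilon'\,\mathbb E\hat R^2+1/N.\tag{14}$$

## C Decay to Order $1/N$

### C.1 A comparison with multiplicative error

Remove $k\le2$ rows or columns, and let $\Phi$ be scalar with $|\Phi|\le N$. Put $\varphi=\mathbb E_\sigma[\Lambda\Phi]$. For columns, on irregular configurations, redefine $\varphi=0$ and let $v$ be a fixed vector of norm $\sqrt\rho$.

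Fix a small $\varepsilon>0$. Set $H=\Lambda$ for rows, and
$$H=(1-\varepsilon/2)\prod_je^{-\rho/2}\min(\cosh z_j,C_\varepsilon)$$
for columns. For large $C_\varepsilon$, the function $H$ is positive, bounded and Lipschitz in $z$, with $\mathbb E_\xi H\ge1-\varepsilon$. Moreover $H\le\mathbb E_\sigma\Lambda$ outside a negligible event.

**Lemma 10.** *There is $C=C(\varepsilon)$ such that, for quasi-polynomial $S_\circ\ge N^4$ and $S=\Delta^CS_\circ$,*
$$Q_S(\Phi)^{1/2}\le(1+\varepsilon)\Big(\mathbb E_\circ\frac{(P_\circ\varphi)^2}{P_\circ H}\Big)^{1/2}+\varepsilon\,Q_\circ(\varphi)^{1/2}+N^{-1/2},$$
*where $Q_\circ(\varphi)=\mathbb E_\circ[\varphi P_\circ\varphi]$.*

*Proof.* We omit negligible additive terms. Put $g=P_S\Phi$ and $Q=Q_S(\Phi)$. By Lemma 7 and (5),
$$\|g-\bar g\|^2+\mathcal E_\circ(\bar g)\le\varepsilon_2^2Q/S_\circ,$$
where $\varepsilon_2$ can be made arbitrarily small by increasing $C$. Hence
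$$Q\le\mathbb E_\circ[\varphi\bar g]+\frac{\sqrt Q}N=\mathbb E_\circ[(P_\circ\varphi)\bar g]+S_\circ\mathcal E_\circ(P_\circ\varphi,\bar g)+\frac{\sqrt Q}N.$$
The middle term is at most $\varepsilon_2\sqrt{Q_\circ(\varphi)Q}$. Apply Cauchy–Schwarz with weight $P_\circ H$ to the first term. By reversibility and (10),
$$\mathbb E_\circ[(P_\circ H)\bar g^2]^{1/2}=\mathbb E_\circ[H(w)\bar g(Y)^2]^{1/2}\le\|\bar g\|+\varepsilon_2\sqrt{2\|H\|_\infty Q}\le(1+\varepsilon)\sqrt Q.$$
Solving the resulting inequality for $\sqrt Q$ proves the lemma. ∎

To control the denominator, fix $\nu$ and put $x=\iint\langle v^1,v^2\rangle^2d\nu\,d\nu$. The map $\xi\mapsto\int H\,d\nu$ has Lipschitz constant at most $C\|\int vv^{\mathsf T}d\nu\|_{\rm op}^{1/2}\le Cx^{1/4}$. Gaussian concentration gives
$$\mathbb P_\xi(P_\circ H<1-2\varepsilon)\le e^{-c/\sqrt x}\le C_\varepsilon x^4.\tag{15}$$
By Jensen's inequality and $P_\circ^2\preceq P_\circ$, we have $\mathbb E_\circ x^2\le\mathbb E_\circ\langle v^1,v^2\rangle^4$ for the dynamic pair.

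Suppose that $\mathbb E_\xi[\varphi^4/H^2]\le C$ for every configuration. On the event in (15), use $(P_\circ\varphi)^2/P_\circ H\le P_\circ(\varphi^2/H)$ and Cauchy–Schwarz. This yields
$$\mathbb E_\circ\frac{(P_\circ\varphi)^2}{P_\circ H}\le\frac{Q_\circ(\varphi)}{1-2\varepsilon}+C_\varepsilon\,\mathbb E_\circ\langle v^1,v^2\rangle^4.\tag{16}$$

### C.2 Three applications

Below, an expectation $\mathbb E_\circ$ on the right is maximized over the remaining systems involved. If there are too few rows to remove, the corresponding terms are absent.

**One row.** Take $\Phi=b(s^1)$. Then $0\le\varphi\le1$ and $H\ge1/(2N)$. Lemma 10 and (15) give $Q_S(\Phi)\le C+C_\varepsilon N\,\mathbb E_\circ R^4$. Thus
$$\mathbb ED\le C_\varepsilon(\mathbb E_\circ R^4+1/N).\tag{17}$$

**Two rows.** Take $\Phi=u(s^1)u(s^2)$. Then $\varphi=h'(z_1)h'(z_2)$ and $\varphi^2/H\le C$. Put $\lambda=(\mathbb Ef''(\zeta))^2$. Centering gives $\mathbb E_\xi h'(z_1)=0$, so the Hermite expansion yields
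$$\mathbb E_\xi[\varphi(w^1)\varphi(w^2)]=\big((\lambda+o(1))R+O(R^2)\big)^2.$$
By (4), $\mathbb E\hat R^2\le\alpha^2Q_S(\Phi)+C\,\mathbb ED$. Lemma 10, (16) and (17) give
$$\mathbb E\hat R^2\le(\alpha^2\lambda^2+O(\varepsilon))\,\mathbb E_\circ R^2+C_\varepsilon(\mathbb E_\circ R^4+1/N).\tag{18}$$

**Two columns.** Take $\Phi=\sigma_1\sigma_2$. Lemma 6 verifies the hypothesis of (16). Consider $\mathbb E_\xi[\Lambda(w^1,\sigma)\Lambda(w^2,\sigma')]$ for regular $w^1,w^2$. If $\langle\sigma,\sigma'\rangle=0$, it equals $1$ by independence. If $\sigma'=\pm\sigma$, it is at most $e^{\pm2\hat R+CD}$, by (8) and the orthogonality of $e_\mu$ to $1$ and $d_\mu$. Both $\hat R$ and $D$ are bounded on regular pairs, so
$$\mathbb E_\xi[\varphi(w^1)\varphi(w^2)]\le\tfrac12\big(e^{CD}\cosh2\hat R-1\big)\le\hat R^2+C\hat R^4+CD.$$
Since $\mathbb ER^2\le Q_S(\Phi)+1/N$, we obtain
$$\mathbb ER^2\le(1+O(\varepsilon))\,\mathbb E_\circ\hat R^2+C_\varepsilon(\mathbb E_\circ\hat R^4+\mathbb E_\circ D+1/N).\tag{19}$$

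### C.3 Proof of Proposition 3

For fixed $\zeta$ and $q\to0$, we have $f_q'(\sqrt q\zeta)=\sqrt q\,\zeta\,\mathbb Ef''+o(\sqrt q)$. Fatou's lemma gives $\liminf\mathsf F(q)/q\ge\lambda$. Since $\hat q(q)\sim q$ and $\alpha<\alpha_d$, it follows that $\alpha\lambda<1$.

Fix $\vartheta\in(\alpha^2\lambda^2,1)$ and $J=\lceil\log N/\log(1/\vartheta)\rceil$. Choose $\varepsilon$ small, and then $\varepsilon'$ small in terms of $C_\varepsilon$. Take $S_0=\Delta^{O(\log N)}\ge N^4$ such that (14) holds for all $n\ge N-2J$ and $S\ge S_0$.

Let $r_j$ be the maximum of $\mathbb ER^2$ over $n\ge N-2(J-j)$ and $m\le M$, at time $S_0\Delta^{2Cj}$. Combining (14) with (17)–(19) gives
$$r_{j+1}\le\vartheta r_j+C/N.$$
As $r_0\le1$, we conclude that $r_J\le C/N$. ∎

## D Correctness of the Sampler

We need a lower bound on $Z$ for unplanted patterns. Bounds of this kind for indicator weights appear in [9].

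Let $Z_m$ and $\langle\cdot\rangle_m$ be the partition function and Gibbs average for $f$ with the first $m$ patterns. Inside Gibbs averages, $R$ is the overlap of two independent samples. For standard Gaussians $z^1,z^2$ with correlation $q$, put $\Gamma(q)=\operatorname{Cov}(f(z^1),f(z^2))$. For admissible $f$ this is a power series with nonnegative summable coefficients, starting with $\lambda q^2/2$.

**Lemma 11.** *Let $f$ be admissible, and let $c>0$ and $\varepsilon\in(0,1]$. Suppose that $\alpha\log(1+\Gamma(q))\le(\frac12-2c)q^2$ for $|q|\le\varepsilon$. Suppose also that, with high probability,*
$$Z_m^2\langle\mathbf 1\{|R|>\varepsilon\}\rangle_m\le N^{-2}\quad\text{for all }m\le M.\tag{20}$$
*Then $1/Z$ is bounded in probability.*

*Proof.* Let $U_m=Z_m^2\langle e^{cNR^2}\mathbf 1\{|R|\le\varepsilon\}\rangle_m$. Averaging over the patterns gives $\mathbb EU_m\le\mathbb E_{\rm unif}e^{(1/2-c)NR^2}\le C$.

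Stop at the first $m$ for which $Z_m<N^{-1/8}$ or the bound in (20) fails. Before stopping,
$$N\langle R^2\rangle_m\le C\big(1+\log_+(1/Z_m)+U_m\big),\qquad\langle R^4\rangle_m\le CN^{-7/4}(1+U_m),\tag{21}$$
where the first bound uses Jensen's inequality.

The ratio $y_m=Z_{m+1}/Z_m$ has conditional mean $1$ and conditional variance $V_m\le C\langle R^2\rangle_m$. Gaussian concentration, as in (15), bounds the conditional probability of $y_m<1/2$ by $C\langle R^4\rangle_m$. By (21), with high probability no such step occurs before stopping.

The polynomial $1-(y-1)+2(y-1)^2$ is positive everywhere and at least $1/y$ for $y\ge1/2$. Therefore
$$Z_m^{-1}\prod_{j<m}e^{-2V_j}\mathbf 1\{y_j\ge1/2\}$$
is a nonnegative supermartingale. With probability at least $1-C/A$, it stays below $A$ and $\sum_mU_m\le AN$. Then (21) and the discrete Gronwall inequality give $\log(1/Z_m)\le C(A)$ up to and including the stopping time. For large $N$ this rules out $Z_m<N^{-1/8}$, so the bound holds at $m=M$. ∎

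**Proof of Theorem 2.** The first hypothesis of Lemma 11 holds for small $\varepsilon$, because $\alpha\lambda<1$. For the second, let $\tilde Z_m$ and $\langle\cdot\rangle_m^\sim$ refer to $\tilde f$. Since $f\le\tilde f/c_N$, the left side of (20) is at most
$$C\,\tilde Z_m\cdot\tilde Z_m\langle\mathbf 1\{|R|>\varepsilon\}\rangle_m^\sim.$$
The first random factor has mean $1$. The second has mean at most $N^{-10}$, because the moment bounds of Appendix B also hold for independent samples. Markov's inequality and a union bound give (20). Hence $1/Z$ is bounded in probability.

Let $(w_{(m)},W_m)$ be the state of one trial after $m$ insertions. We claim that
$$\mathbb E\big[W_m\mathbf 1\{w_{(m)}=w\}\mid X\big]=2^{-N}\prod_{\mu\le m}\tilde f(s^\mu(w)).\tag{22}$$
Assume this for $m$. By stationarity, each $w^j$ has the same $W_m$-weighted law as $w_{(m)}$. The multiplier $\bar a=N^{-1}\sum a_j$ times the probability of selecting $j$ equals $a_j/N$. Summing over $j$ proves (22) for $m+1$.

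Condition on the first $m$ patterns and the run up to $w^1,\dots,w^N$. Then $\bar a$ has mean $1$. Since $\tilde f$ is centered, its variance is at most $CN^{-2}\sum_{i,j}R(w^i,w^j)^2$. In particular $W_m$ is a martingale. Using $y\log y\le(y-1)+(y-1)^2$, then (22) and Proposition 3,
$$\mathbb E[W_M\log W_M]\le\sum_{m<M}\mathbb E[W_m(\bar a-1)^2]\le CM/N\le C.$$
Consequently $\mathbb E(W_M-N)_+\le C/\log N$.

By (22), one trial accepts the point $w$ with probability $N^{-1}c_N^M\psi^-(w)$, where $0\le\psi^-\le\psi$ and
$$\mathbb E_X\sum_w\big(\psi(w)-\psi^-(w)\big)\le C/\log N.$$
Since $1/Z$ is bounded in probability, the normalization of $\psi^-$ is within $o(1)$ of $p$ in total variation, in probability. With high probability each trial accepts with probability at least $cZ/N$, so $N^2$ trials suffice. The expected cost is $N^{O(1)}S$. ∎

## E The Small-Margin Limit

### E.1 Proof of Theorem 4

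Let $f\in\mathcal W_\kappa$ with $\kappa\le1$, and let $s$ have density proportional to $f(s)e^{-s^2/2}$. Put $\beta=q/(1-q)$ and
$$\operatorname{mmse}(\beta)=\mathbb E\operatorname{Var}(s\mid s+\zeta/\sqrt\beta).$$
We use three standard facts about this Gaussian channel (see [23]):

- The Fisher information of $s+\zeta/\sqrt\beta$ is $J(\beta)=\beta-\beta^2\operatorname{mmse}(\beta)$.
- $\operatorname{mmse}(\beta)\le\min(\mathbb Es^2,1/\beta)$.
- $-\operatorname{mmse}'(\beta)$ is the mean squared conditional variance, and so is at most $\kappa^4$.

The tilted Brownian motion satisfies $\omega_q=qs+\sqrt{q(1-q)}\,\zeta$, and $(f_q'/f_q)(\omega_q)=(\mathbb E[s\mid\omega_q]-\omega_q)/(1-q)$. Taking second moments gives
$$\mathsf F(q)=\beta+\mathbb Es^2-(1+\beta)^2\operatorname{mmse}(\beta).$$
With the facts above and the Cramér–Rao inequality, this yields
$$J-2\le\mathsf F\le J+1,\qquad\mathsf F\le2\beta,\qquad(\kappa^2+1/\beta)^{-1}\le J\le\beta.\tag{23}$$

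**Upper bounds on $\alpha_d$.** Take $\beta=\kappa^{-2}\log(1/\kappa)$, so that $\hat q=(4+o(1))\log(1/\kappa)$. The quantity $\kappa^2J(\beta)$ is the Fisher information of $s/\kappa+\zeta/\sqrt{\log(1/\kappa)}$.

For any sequence of weights with $\kappa\to0$, pass to a subsequence on which $s/\kappa$ converges to a law $\varrho$ on $[-1,1]$. The Fisher information $I$ is lower semicontinuous under weak convergence [21]. Therefore (23) gives
$$\limsup\frac{\alpha_d(f)}{\kappa^2\log(1/\kappa)}\le\frac4{I(\varrho)}.\tag{24}$$
If $I(\varrho)<\infty$, then $\sqrt\varrho\in H^1_0(-1,1)$. Wirtinger's inequality gives
$$I(\varrho)=4\int\big((\sqrt\varrho)'\big)^2\ge\pi^2,$$
with equality only for $\varrho(y)=\cos^2(\pi y/2)$.

**The log-cosine potential.** For $f_{\kappa,T}$ the limit is $\varrho\propto\cos^{1/T}(\pi y/2)$, with Fisher information
$$I_T=\frac{\pi^2}{4T^2}\,\mathbb E_\varrho\tan^2(\pi y/2)=\frac{\pi^2}{4T(1-T)}.$$
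By Cauchy–Schwarz, $\mathsf F(q)\le\mathbb E[f'^2/f]=(I_T+o(1))/\kappa^2$ for all $q$.

If $1-q\le\kappa^2\log^2(1/\kappa)$, then $\hat q\ge(4-o(1))\log(1/\kappa)$. The resulting lower bound on $\hat q/\mathsf F$ matches (24). For all other $q$, (23) gives
$$\frac{\hat q}{\mathsf F}\ge\frac q{2\beta}\ge\tfrac12\kappa^2\log^2(1/\kappa).$$
This proves part 1. Together with (24) and its equality case, it also proves part 2.

**The ASL threshold.** Compare $\beta_1=1/(5\kappa^2)$ with $\beta_2=2/\kappa^2$. By (23), $\mathsf F$ increases by at least $7/(15\kappa^2)-3$ between them. By (2), $\hat q-2\log(1+\beta)$ is decreasing, so $\hat q$ increases by at most $2\log10$. For $\kappa\le1/25$ and $\alpha\ge10\kappa^2$,
$$\alpha\Big(\frac7{15\kappa^2}-3\Big)\ge\frac{14}3-30\kappa^2>4.61>2\log10.$$
Hence $\hat q-\alpha\mathsf F$ is not nondecreasing, which proves part 3. ∎

### E.2 Proof of Theorem 5

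For standard Gaussians with correlation $r\in[0,1]$, let $\mathsf H(r)=\mathbb E\sqrt{f(z^1)f(z^2)}$. Its Hermite expansion shows that it is nondecreasing. Put $\delta=\kappa^2/\log(1/\kappa)$. Choose $a<\pi/2$ and $\varepsilon'\in(0,1)$ with $a^2(4/\pi^2+\varepsilon)>1+\varepsilon'$.

Let $r=1-2\delta$ and $\chi(s)=\cos(as/\kappa)$. For $|s|\le\kappa$,
$$\begin{aligned}\mathbb E[\chi(z^2)\mathbf 1\{|z^2|\le\kappa\}\mid z^1=s]&\le\chi(rs)\,e^{-a^2(1-r^2)/(2\kappa^2)}+\mathbb P\Big(|z^2|>\frac{\pi\kappa}{2a}\,\Big|\,z^1=s\Big)\\&\le\big(1-(2a^2+o(1))\delta/\kappa^2\big)\chi(s).\end{aligned}$$
Here $o(1)$ refers to $\kappa\to0$. We used $\chi(s)\ge\cos a$ and the fact that the probability is $O(\kappa^c)$. Since $\sqrt f$ has unit Gaussian norm, the Schur test gives, uniformly in $f$,
$$\mathsf H(1-2\delta)\le1-(2a^2+o(1))\delta/\kappa^2.$$

If $X$ and $X'$ have entrywise correlation $t\in[0,1]$ and $j\le N/2$, then
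$$\mathbb E\sum_{d_H(w,w')=j}\sqrt{\psi_X(w)\psi_{X'}(w')}=\binom Nj\,\mathsf H\big(t(1-2j/N)\big)^M.$$
For $j\le(1+\varepsilon')\delta N$, the binomial coefficient is at most $\exp\big((2+o(1))(1+\varepsilon')\delta N\log(1/\kappa)\big)$. For small $\kappa$ the expectation is therefore at most $e^{-cN}$ in two cases:

- (a) $\delta\le j/N\le(1+\varepsilon')\delta$, for any $t$;
- (b) $j/N\le(1+\varepsilon')\delta$ and $t\le1/2$.

Any coupling of $p_X$ and $p_{X'}$ gives a pair $(w,w')$ probability at most $\sqrt{p_X(w)p_{X'}(w')}$. By Markov's inequality and the hypothesis on $Z$, with high probability every coupling gives the distances in (a) and (b) exponentially small mass.

A single-flip chain must cross the window in (a) to move farther from its starting point. Taking $t=1$ and a union bound over steps proves part 1.

Part 2 is the overlap gap interpolation, as in [14]. Choose $t$ from the definition of stability with tolerance $\varepsilon'\delta/2$. Let $X^0,\dots,X^K$ be a stationary Gaussian Markov chain with consecutive correlation $t$, where $K$ is fixed and $t^K\le1/2$. Run the algorithm on all these inputs with one seed.

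Suppose its sampling error vanishes. Then, with high probability, the distance from the first output avoids the window in (a), and by (b) it ends above that window. This distance starts at zero and changes by at most $\varepsilon'\delta N/2$ per step, which is a contradiction.

Finally, let $f\in\mathcal W_\kappa$ be admissible. The bivariate Gaussian density gives $1+\Gamma(1/2)\le(2/\sqrt3)e^{\kappa^2/3}\le2$. Hence $\Gamma(q)\le4q^2$ for $|q|\le1/2$. For all $q$ we have $1+\Gamma(q)\le\|f\|_\infty$. Together these give
$$\log(1+\Gamma(q))\le4q^2\log(e\|f\|_\infty).$$
If $\alpha\log(e\|f\|_\infty)\le1/10$, Lemma 11 applies with overlap cutoff $1$ and $c=1/20$. Since also $\mathbb EZ=1$, we conclude that $N^{-1}\log Z\to0$ in probability. ∎
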